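# Tight Storage Bounds for Near-Optimal Service Placement and Routing of Small Requests in Multi-Resource Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station in a mobile edge network can serve a request only if it stores the requested service and has computation and bandwidth to spare. Known guarantees for joint placement and routing in general networks give up a constant fraction of the requests or allow these resources to be overloaded. We determine how much extra storage is needed to avoid both. Suppose that each base station has $d$ resources besides storage and that requests are divisible. With $\alpha$ times the storage and no other violation, a randomized polynomial-time algorithm serves a $1-O(d/\alpha)$ fraction of the optimum in expectation. Coverage, service sizes, demands and capacities are arbitrary. Conversely, a loss of $\Omega(1/\alpha)$ is NP-hard to avoid already for $d=2$, with two base stations per user. Hence, for fixed $d\ge2$ and divisible or sufficiently small requests, the storage factor needed for a polynomial-time $(1-\varepsilon)$-approximation is $\Theta(1/\varepsilon)$, unless NP = RP. For plain caching, $O(\log(1/\varepsilon))$ suffices.

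## I. Introduction

### A. Motivation

Mobile edge computing runs services at base stations (BSs), so that fewer requests travel to a distant cloud. A BS spends two kinds of resources on this. Storage is shared: one copy of a service is enough for all its users. Computation, uplink and downlink bandwidth are consumed by each request, and we call them *load resources*.

Poularakis, Llorca, Tulino, Taylor and Tassiulas [1] combined these constraints with overlapping cells in the joint service placement and request routing (JSPRR) problem. They sought nearly optimal offloading with a bounded violation of the capacities. Their analysis allows every capacity to be exceeded by a factor above 4, and the optimal cloud load by a factor above 3. It also assumes an inequality on the fractional solution, in the proof of their Lemma 1. The procedure that restores feasibility has no guarantee.

Other work keeps all capacities and accepts a constant loss. He et al. [2] and Farhadi et al. [3] obtain constant ratios in special cases of related models, and Pasteris et al. [4] do so when only storage is limited. The separable assignment framework of Fleischer et al. [5] reaches $1-1/e-\varepsilon$ for caching with storage and bandwidth limits, and they show that $1-1/e$ is a hardness barrier. Class-constrained packing [6], [7] allows stronger results, but there every user can reach every server.

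An operator can usually add disks more easily than spectrum. This leaves two questions:

- *Can extra storage alone bring an efficient algorithm arbitrarily close to optimal offloading, however dense and heterogeneous the network is?*
- *How much storage does this take, and do multidimensional load constraints change the answer known for caching?*

### B. Methodology and Contributions

We give the algorithm $\alpha$ times the storage and compare it with the optimum of the original network.

1. **Hardness.** With two load resources, it is NP-hard to distinguish networks that can serve every request from networks that lose an $\Omega(1/\alpha)$ fraction even with $\alpha$ times the storage (Theorem 1). This holds for every fixed $\alpha\ge1$.

2. **Algorithm.** With $d$ load resources and divisible requests, we serve in expectation at least a $1-112(d+3)/\alpha$ fraction of the optimum, and exceed no load capacity (Theorem 2). The bound does not depend on the size of the network, the overlap of cells, or the spread of demands and capacities.

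3. **Extensions.** If the placement must be chosen before the demand is known, a similar bound holds with error relative to the total serving capacity (Theorem 3). Indivisible requests cost a further factor $1-d\gamma$ when each uses at most a $\gamma$ fraction of any load capacity. This gives the tight $\Theta(1/\varepsilon)$ bound for fixed $d\ge2$ and small requests, unless NP = RP (Corollary 1).

The constants are large, so the results identify a rate and do not prescribe disk sizes.

Both proofs use known ideas. Bounding the constraints violated by the optimum of a random sample goes back to Clarkson [8]. Union bounds over dual solutions are used for stochastic packing by Maehara and Yamaguchi [9], and give a $1/\varepsilon$ sampling rate for matchings in Assadi [10]. In our problem one sampled item can serve any number of users, and a plain union bound treats large and small BSs alike. We use a weighted entropy bound instead, related to the information bounds of [11], [12].

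The reduction combines $D$-to-1 games [13]–[15], long codes decoded by influential coordinates as in [16], and expander replacement [17]. Its simulation of linear inequalities by two resources is in the spirit of Itai's reduction to two-commodity flow [18].

Section II defines the problem. Section III proves the lower bound and Section IV the upper bound. Section V gives the extensions, and Section VI concludes.

## II. Model and Problem Definition

There are $N$ BSs and $U$ users. User $u$ requests service $s_u$ and is covered by an arbitrary set $\mathcal N_u$ of BSs. Service $s$ has size $r_s$, and BS $n$ has storage $R_n>0$. For each load resource $i=1,\dots,d$, a request for $s$ needs $c_{si}\ge0$ units, and BS $n$ has capacity $C_{ni}>0$. The model of [1] has $d=3$.

A *pair* is a choice $j=(n,s)$ with $r_s\le R_n$. We write $r_j=r_s$ and $A_{ji}=c_{si}/C_{ni}$, and we denote the pairs of BS $n$ by $\mathcal J_n$. We write $j\sim u$ if $n\in\mathcal N_u$ and $s=s_u$.

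The variable $x_j$ indicates that $n$ stores $s$. For $j\sim u$, the variable $y_{ju}\ge0$ is the part of the request of $u$ that $n$ serves. With $z_j=\sum_u y_{ju}$, the constraints are

$$\sum_{j\sim u}y_{ju}\le1\quad\text{for all }u,\tag{1}$$

$$y_{ju}\le x_j\quad\text{for all }j\sim u,\tag{2}$$

$$\sum_{j\in\mathcal J_n}r_jx_j\le R_n\quad\text{for all }n,\tag{3}$$

$$\sum_{j\in\mathcal J_n}A_{ji}z_j\le1\quad\text{for all }n,i.\tag{4}$$

The *value* of a solution is $\sum_jz_j$. Its *cloud load* is $U$ minus its value.

**Definition 1.** For $\alpha\ge1$, an *$\alpha$-solution* has binary $x$ and satisfies (1)–(4), with the right side of (3) replaced by $\alpha R_n$. It is *integral* if $y$ is also binary. Requests are *$\gamma$-small* if all $A_{ji}\le\gamma$.

JSPRR asks for the best integral 1-solution, whose value we call OPT. Its linear relaxation allows $x_j\in[0,1]$ and fractional $y$. We denote the value of the relaxation by $V$, so $V\ge\mathrm{OPT}$.

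## III. Complexity Analysis

Three simple cases show what can be expected from extra storage. In the first two, $(x,y)$ is an optimal solution of the relaxation.

### A. Special case 1: Plain caching

Without (4), standard randomized rounding has an exponentially small loss. Store each pair independently with probability $\min\{1,\lambda x_j\}$. A user served to extent $t$ by the relaxation finds a copy with probability at least $1-e^{-\lambda t}\ge(1-e^{-\lambda})t$.

By the Chernoff bound, the other services at the BS $n$ holding its first copy exceed $2\lambda R_n$ with probability at most $e^{-\lambda/3}$. So with $\alpha=2\lambda+1$, and with overfull BSs emptied, we lose at most a $2e^{-\lambda/3}$ fraction in expectation.

### B. Special case 2: Bounded overlap

Suppose that each user is covered by at most $\Delta$ BSs. Filtering [19] keeps the pairs with $x_j\ge1/\alpha$ and loses at most $\Delta U/\alpha$ requests. Theorem 1 will show that this rate is optimal for $\Delta=2$. Theorem 2 will remove the dependence on $\Delta$.

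### C. Special case 3: One load resource

Take $k$ unit-size services, each with $k$ users of unit demand. The users of each service are covered by a private BS of capacity $k-1$ and by a common BS of capacity $k$. Every BS has storage 1.

The relaxation serves all $k^2$ users by storing $1/k$ of every service at the common BS. An $\alpha$-solution loses at least $k-\alpha$ requests. For integer $\alpha$ and $k=2\alpha$, this is a $1/(4\alpha)$ fraction. The example limits what can be proved relative to $V$, but it says nothing about computational hardness.

### D. General case: Two load resources

A *$D$-to-1 game* is a bipartite multigraph with left alphabet $[DL]$ and right alphabet $[L]$. Each edge $e=(v,w)$ carries an exactly $D$-to-1 map $\varphi_e:[DL]\to[L]$. A labeling satisfies $e$ if $\varphi_e$ maps the label of $v$ to that of $w$. The value of the game is the largest fraction of edges that a labeling satisfies.

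For every $\zeta>0$, the following problems are NP-hard with alphabet size bounded in terms of $\zeta$:

- distinguishing 4-to-1 games of value 1 from those of value at most $\zeta$ [13, Theorem 1.6];
- distinguishing 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$ [14], [15].

We first turn a game with $D\le4$ and no isolated vertices into linear inequalities. Fix an integer $k\ge2$. Each vertex $v$ gets a table $f_v\ge0$, indexed by $\mathbb Z_k^{DL}$ on the left and by $\mathbb Z_k^{L}$ on the right. For each edge, choose right inverses $\sigma_1,\dots,\sigma_D:[L]\to[DL]$ of $\varphi_e$ whose images partition $[DL]$.

A *test* is generated as follows. Choose an edge $e=(v,w)$, a point $a\in\mathbb Z_k^{DL}$ and a map $h:[DL]\to[32]$, uniformly and independently. For $t\in[D]$ and $q\in[32]$, define $b^{t,q}\in\mathbb Z_k^L$ coordinate by coordinate. Its coordinate $l$ equals $a_{\sigma_t(l)}$ if $h(\sigma_t(l))=q$, and is a fresh uniform symbol otherwise. The test is the inequality

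$$f_v(a)\le\sum_{t,q}f_w(b^{t,q}).\tag{5}$$

The *violation* of an inequality is the positive part of its left side minus its right side.

A labeling $i(\cdot)$ defines the tables $f_v(a)=\mathbf 1[a_{i(v)}=0]$. These pass every test on a satisfied edge. Indeed, $i(v)=\sigma_t(i(w))$ for some $t$, and then $b^{t,q}_{i(w)}=a_{i(v)}$ for $q=h(i(v))$.

These tables are supported on a $1/k$ fraction of their entries. If the game has small value, even a support of small constant density is not enough.

**Lemma 1.** *Let $\tau=2^{-50}$, and let the game have value at most $1/(32k^2)$. Suppose that every table has mean $1/k$ and is nonzero on at most a $\tau$ fraction of its entries. Then the expected violation of (5) is at least $1/(2k)$.*

*Proof.* Put $F_v=\sqrt{kf_v}$, so that $\|F_v\|_2=1$ under the uniform measure. For nonnegative numbers,
$$\Big(x-\sum_iy_i\Big)_+\ge x-\sum_i\min\{x,y_i\}\ge x-\sum_i\sqrt{xy_i}.$$
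It therefore suffices to prove

$$\sum_{t,q}\mathbb E\big[F_v(a)F_w(b^{t,q})\big]\le\tfrac12.\tag{6}$$

Let $F_v=\sum_SF_v^S$ be the orthogonal (Efron–Stein) decomposition [20, Ch. 8], and let $\theta_{vi}=\|F_v^{\{i\}}\|_2$. Fix $e,t,q$. Each coordinate of $b^{t,q}$ is copied from $a$ independently with probability $1/32$. Averaging over $b^{t,q}$ thus multiplies $F_w^S$ by $32^{-|S|}$ and moves it to the coordinates $\sigma_t(S)$. Also $\mathbb EF_v,\mathbb EF_w\le\sqrt\tau$. Orthogonality and Cauchy–Schwarz give

$$\mathbb E\big[F_v(a)F_w(b^{t,q})\mid e\big]\le\tau+\frac1{32}\sum_l\theta_{v\sigma_t(l)}\theta_{wl}+\frac1{32^2}.\tag{7}$$

Call coordinate $i$ *light* for $v$ if $\theta_{vi}^2\le1/k$, and *heavy* otherwise. Let $G$ be the sum of the components $F_v^{\{i\}}$ over light $i$. These components are independent and centered. Each is a function on $k$ points, so its absolute value is at most $\sqrt k\,\theta_{vi}\le1$. Hence $\mathbb EG^4\le3\|G\|_2^4+\|G\|_2^2\le4$. By Hölder's inequality and the support bound,
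$$\|G\|_2^2=\langle F_v,G\rangle\le\|F_v\|_{4/3}\|G\|_4\le\tau^{1/4}\sqrt2=2^{-12}.$$
The same holds for $w$. By Cauchy–Schwarz, the terms of the sum in (7) that involve a light coordinate add up to at most $2\cdot2^{-6}=1/32$.

The remaining terms add up to at most 1. They occur only if $\varphi_e$ maps a heavy coordinate of $v$ to a heavy coordinate of $w$. Each vertex has at most $k$ heavy coordinates, so random heavy labels satisfy such an edge with probability at least $1/k^2$. These edges therefore form at most a $1/32$ fraction of all edges.

Averaging (7) over $e$ and summing over $t,q$ bounds the left side of (6) by $D(32\tau+3/32)<1/2$. ∎

Next we simulate inequalities by a network. A *literal* of a variable $\xi\in[0,1]$ is $\xi$ or $1-\xi$.

**Lemma 2.** *Consider inequalities that each bound a sum of literals by a positive integer. Suppose that each variable occurs at most $K$ times, and is assigned a BS, called its hub, and a service from $\mathbb Z_k$. One can build in polynomial time a network containing the hubs, with $d=2$, $O(K)$ users per variable and two BSs per user. Services have unit size, hubs have storage 1, and other BSs have storage 3. Moreover:*

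*(a) If a binary assignment satisfies the inequalities, and the variables equal to 1 at each hub all have the same service, then an integral 1-solution serves every user.*

*(b) Any $\alpha$-solution with cloud load $\Lambda$ yields values in $[0,1]$ with total violation at most $K\Lambda$. The variables whose hub does not store their service sum to at most $\Lambda$.*

*Proof.* The two resources are uplink and downlink. There are three ordinary services, with demands $(1,0)$, $(0,1)$ and $(1,1)$. The services in $\mathbb Z_k$ have demand $(1,1)$.

A *wire* is a user covered by two BSs, its tail and its head. We use two kinds of relay BS, both with capacities $(1,1)$:

- A *splitter* has an incoming $(1,1)$ wire and two outgoing wires, of types $(1,0)$ and $(0,1)$.
- A *converter* has an incoming wire of any type and one outgoing $(1,1)$ wire.

If a relay serves an amount $t$ of its incoming wire, it serves at most $1-t$ of each outgoing wire. The head of an outgoing wire then receives at least $t$, less the part of that wire sent to the cloud.

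For each variable $\xi$, create a $(1,1)$ root user covered by two converters, one for each literal. The root is the incoming wire of both. A splitter followed by two converters turns one $(1,1)$ wire into two. Repeating this step produces one final wire for each occurrence of each literal, and one extra final wire for the literal $\xi$. If a literal needs no final wire, omit the outgoing wire of its converter.

An inequality with right side $B$ becomes a BS with capacities $(B,B)$, which is the head of the wires for its literals. The extra wire requests the service assigned to $\xi$, and its head is the hub of $\xi$. Hubs have ample load capacity. Every other BS covers requests for at most three services.

For (a), send each root to the converter of its true literal. Send all wires descending from a true literal to their heads, and all other wires to their tails. All load capacities hold, and each hub needs at most one service.

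For (b), let $\xi$ be the amount of the root served by the converter of the positive literal. Let $\ell_\xi$ be the total cloud load of the users created for $\xi$. By induction along the wires, each final wire delivers to its head at least the value of its literal minus $\ell_\xi$. So an inequality is violated by at most the sum of $\ell_\xi$ over its literals. If the hub lacks the service of $\xi$, then $\xi\le\ell_\xi$. Since $\sum_\xi\ell_\xi=\Lambda$, both claims follow. ∎

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all fixed $\alpha\ge1$ and $\gamma>0$, it is NP-hard to distinguish the following cases:*

- *Yes: an integral 1-solution has cloud load 0.*
- *No: every $\alpha$-solution has cloud load at least $cU/\alpha$.*

*This holds with $d=2$, $\gamma$-small requests, unit service sizes, storage at most 3 per BS, and two BSs per user.*

*Proof.* Put $k=\lceil\alpha/\tau\rceil$ and take a 4-to-1 game with $\zeta=1/(32k^2)$. List the tests, one for each outcome of the random choices. Their number $T$ is polynomial, because $k$ and $L$ are constants. All constants hidden by $O(\cdot)$ below are absolute.

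*Construction.* Give each of the at most 129 positions of each test its own variable, a *copy* of the table entry read there. Every query is uniform given the edge. Hence all entries of a vertex $v$ have the same number $m_v$ of copies, which we call $\xi_{v,a,1},\dots,\xi_{v,a,m_v}$.

Partition the entries of each table into *groups*, the cosets of $\mathbb Z_k\cdot(1,\dots,1)$. Impose three families of constraints:

- (T) Each test holds on its own copies.
- (G) $\sum_{a\in Q}\xi_{v,a,i}=1$ for every $v$, every group $Q$ of $v$, and every $i\in[m_v]$.
- (E) $\xi_{v,a,i}=\xi_{v,a,i'}$ for every entry $(v,a)$ and every edge $ii'$ of an expander on $[m_v]$.

Here an expander is a multigraph of degree $O(1)$ in which at least $|I|$ edges leave every set $I$ of at most half the vertices. Such graphs of every order can be built in polynomial time [21, Chs. 21–22]. Integrating over level sets shows that real numbers $t_i$ with median $t^*$ satisfy

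$$\sum_i|t_i-t^*|\le\sum_{\text{edges }ii'}|t_i-t_{i'}|.\tag{8}$$

Write each equality as two inequalities. All inequalities then take the form required by Lemma 2, with $K=O(1)$. For example, (G) becomes $\sum\xi\le1$ and $\sum(1-\xi)\le k-1$.

Create one hub for each group of each vertex. Assign to $\xi_{v,a,i}$ the hub of the group of $a$ and the service $a_1\in\mathbb Z_k$. Different entries of a group get different services. Lemma 2 gives a network with $U=O(T)$.

*Yes case.* Set all copies according to the tables of a satisfying labeling. Exactly one entry per group equals 1, so Lemma 2(a) applies.

*No case.* Take an $\alpha$-solution with cloud load $\Lambda$, and the values given by Lemma 2(b). Let $g_v(a)$ be a median of the copies of $(v,a)$ if its service is stored at its hub, and let it be 0 otherwise. By (E), (8) and Lemma 2(b),
$$\sum_{v,a,i}|\xi_{v,a,i}-g_v(a)|=O(\Lambda).$$
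Together with (G), this gives
$$\sum_vm_v\sum_Q\Big|1-\sum_{a\in Q}g_v(a)\Big|=O(\Lambda).$$

Rescale $g_v$ in each group to have sum 1, and call the result $f_v$. If the sum is 0, put mass 1 on any one entry. The $\ell_1$ change in a group equals the distance of its old sum from 1. Hence $\sum_{v,a,i}|\xi_{v,a,i}-f_v(a)|=O(\Lambda)$. Each copy belongs to one test, so by (T) the tables $f_v$ have total test violation $O(\Lambda)$.

Each $f_v$ has mean $1/k$ and at most $\alpha\le\tau k$ nonzero entries per group. By Lemma 1, the total test violation is at least $T/(2k)$. Thus $\Lambda=\Omega(T/k)=\Omega(U/\alpha)$.

*Small requests.* Replace each user by $\lceil1/\gamma\rceil$ identical users, and multiply the load capacities by the same number. The Yes case is preserved. So is the No case, since averaging over identical users gives a fractional routing in the original network. ∎

Only the zero in the Yes case depends on the recent preprint [13]. With the 2-to-1 games of [14], [15], each failed test overloads one BS by one request, which can go to the cloud. The Yes case then has cloud load at most $\zeta U$, for $\zeta$ as small as we wish.

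## IV. Approximation Algorithm

Algorithm 1 samples a placement from the relaxation, as in [1]. Its sampling probabilities also account for the share of a BS's traffic and load that each service carries. It then computes the routing afresh.

> **Algorithm 1: Sample and reroute**
>
> 1. Solve the relaxation to obtain $(x,y)$. Discard pairs with $z_j=0$ and BSs left without pairs. Put $\lambda=\alpha/4$ and $W_n=\sum_{j\in\mathcal J_n}z_j$.
> 2. For $j\in\mathcal J_n$, put $\mu_j=\frac1{W_n}+\frac1d\sum_{i=1}^dA_{ji}$.
> 3. Store each pair $j$ independently with probability $p_j=\min\{1,\lambda(x_j+\mu_jz_j)\}$.
> 4. Find a maximum fractional routing to the stored pairs that satisfies (1) and (4) and sends at most $W_n$ requests to each BS $n$.
> 5. Empty each BS $n$ that stores more than $\alpha R_n$, and send its requests to the cloud.

A load made of $\lambda$ independent pieces typically fluctuates by a $1/\sqrt\lambda$ fraction, which is too much for our bound. We therefore analyze the dual prices of Step 4. These prices depend on the sample, and the next two lemmas control that dependence.

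Let $X_1,\dots,X_J$ be independent Bernoulli variables with means $p_j>0$. Let $Z_1,\dots,Z_J$ be arbitrary functions of the whole vector $X$, called *messages*. Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_j$ and $X_1,\dots,X_{j-1}$. Define
$$p_j'=\Pr[X_j=1\mid\mathcal F_j],\qquad\kappa_j=\mathrm{KL}\big(\mathrm{Ber}(p_j')\,\|\,\mathrm{Ber}(p_j)\big).$$
Entropy $H$ and divergence use natural logarithms.

**Lemma 3.** *We have $p_j\le2p_j'+2\kappa_j$. For fixed weights $\omega_1\ge\dots\ge\omega_J\ge0$,*
$$\sum_j\omega_j\,\mathbb E\kappa_j\le\sum_j\omega_jH(Z_j).$$

*Proof.* Apply the inequality $\mathrm{KL}(\nu'\|\nu)\ge\mathbb E_{\nu'}\psi-\ln\mathbb E_\nu e^\psi$ with $\psi(x)=-x\ln2$. It gives
$$\kappa_j\ge-p_j'\ln2-\ln(1-p_j/2)\ge p_j/2-p_j'.$$

Next, $\mathbb E\kappa_j=H(X_j)-H(X_j\mid X_{<j},Z_{\le j})$. The $X_j$ are independent and conditioning reduces entropy. So for every $t$,
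$$\sum_{j\le t}\mathbb E\kappa_j\le H(X_{\le t})-H(X_{\le t}\mid Z_{\le t})\le\sum_{j\le t}H(Z_j).$$
Multiply by $\omega_t-\omega_{t+1}$, with $\omega_{J+1}=0$, and sum over $t$. ∎

**Lemma 4.** *Let $I$ be a fixed set of indices. For $j\in I$, let $q_j$ be an $\mathcal F_j$-measurable nonnegative integer. Let $Q$ be the largest $q_j$ with $j\in I$ and $X_j=1$, or 0 if there is none. Then*
$$\mathbb E\sum_{j\in I}p_j'\,\mathbf 1[q_j>Q]\le\tfrac72\,\mathbb E\sqrt Q.$$

*Proof.* Fix an integer $t\ge0$. Let $\iota_j$ indicate that $j\in I$, that $q_j>t$, and that no earlier $j'\in I$ has both $q_{j'}>t$ and $X_{j'}=1$. Then $\iota_j$ is $\mathcal F_j$-measurable, and $\sum_j\iota_jX_j=\mathbf 1[Q>t]$.

Put $M_t=\sum_j\iota_jp_j'$. It follows that $\mathbb EM_t=\Pr[Q>t]$, and that $\mathbb E[\sum_{l\ge j}\iota_lp_l'\mid\mathcal F_j]\le1$ for every $j$. Therefore
$$\mathbb EM_t^2\le2\,\mathbb E\sum_j\iota_jp_j'\sum_{l\ge j}\iota_lp_l'\le2\Pr[Q>t].$$

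The sum in the lemma equals $M_Q$. For $Q\ge1$ we have $M_Q\le\sqrt Q/2+M_Q^2/(2\sqrt Q)$. In all cases, then,
$$M_Q\le M_0+\frac{\sqrt Q}2+\sum_{t\ge1}\frac{M_t^2}{2\sqrt t}.$$
Take expectations, and use $\Pr[Q>0]\le\mathbb E\sqrt Q$ and $\sum_{t\ge1}\Pr[Q>t]/\sqrt t\le2\,\mathbb E\sqrt Q$. ∎

We state the main estimate in a form that also serves Section V.

**Lemma 5.** *Let $y$ satisfy (1) and (4). Let $W_n\ge\sum_{j\in\mathcal J_n}z_j$ be positive, let $W=\sum_nW_n$, and define $\mu_j$ as in Step 2. Store pairs independently, with probabilities such that*

$$p_j\ge\lambda\max_uy_{ju}\quad\text{and}\quad p_j\ge\lambda\mu_jz_j\qquad\text{whenever }p_j<1.\tag{9}$$

*Then the optimal value $\Phi$ of the routing problem in Step 4 satisfies*
$$\mathbb E\Phi\ge\sum_jz_j-\frac{28d+76}{\lambda}\,W.$$

*Proof.* Pairs with $p_j=0$ have $z_j=0$ and can be discarded. Let $X_j$ indicate that $j$ is stored. Treat the limit $W_n$ as resource 0, with $A_{j0}=1/W_n$.

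*Dual prices.* For each $X$, fix an optimal dual solution. It has prices $P_{ni}\ge0$ for $0\le i\le d$ and user variables $\beta_u\ge0$. For $j\in\mathcal J_n$ put
$$\pi_j=\sum_{i=0}^dA_{ji}P_{ni},\qquad b_j=(1-\pi_j)_+.$$
By optimality, $\beta_u$ is the largest $b_j$ among stored pairs $j\sim u$, or 0 if there is none. Strong duality gives $\Phi=\sum_u\beta_u+\sum_{n,i}P_{ni}$.

Also $\sum_iP_{ni}\le W_n$. Otherwise we could replace the prices of $n$ by $P_{n0}=W_n$ and zeros. This makes all its $\pi_j$ equal to 1, preserves feasibility, and lowers the objective.

For every $j\sim u$ we have $1\le\pi_j+\beta_u+(b_j-\beta_u)_+$. Multiply by $y_{ju}$ and sum. Since $y$ obeys the user constraints and all $d+1$ resource constraints,
$$\sum_jz_j-\Phi\le\sum_{j\sim u}y_{ju}(b_j-\beta_u)_+.$$

Put $g_m=2^{-m}$. Every $t\le1$ satisfies $t_+\le\sum_{m\ge2}2g_m\mathbf 1[t>2g_m]$. Hence

$$\sum_jz_j-\Phi\le\sum_{m\ge2}2g_m\Gamma_m,\qquad\Gamma_m=\sum_{j\sim u}y_{ju}\mathbf 1[b_j-\beta_u>2g_m].\tag{10}$$

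*Messages for one precision.* Fix $m$ and write $g=g_m$. Assign $j\in\mathcal J_n$ to the class $(n,h)$ with $h=\lfloor\log_2(\mu_jW_n)\rfloor\ge0$. Give it the weight $\omega_j=2^{-h}W_n$, so that
$$1/\mu_j\le\omega_j<2/\mu_j.$$

Order all pairs by nonincreasing weight. For class $(n,h)$, let $\eta=g2^{-h}W_n/(2d)$. The first pair of the class carries the message
$$\big(\lfloor P_{ni}/\eta\rfloor\big)_{i=0}^d.$$
Its other pairs carry constant messages. Thus finer approximations of a BS's prices are revealed later, when their weight is smaller.

The message consists of $d+1$ nonnegative integers with sum at most $B=2d\cdot2^{h+m}$. Its entropy is at most
$$\ln\binom{B+d+1}{d+1}\le(d+1)\ln\big(e(1+2^{h+m+1})\big)\le(d+1)(h+m+3).$$
Summing over classes and applying Lemma 3 gives

$$\sum_j\omega_j\,\mathbb E\kappa_j\le(d+1)W\sum_{h\ge0}2^{-h}(h+m+3)=(d+1)(2m+8)W.\tag{11}$$

For a pair $j$ in the class, compute $\tilde\pi_j$ from the rounded prices $\eta(\lfloor P_{ni}/\eta\rfloor+1)$. Since $\sum_{i=0}^dA_{ji}\le d\mu_j$, we have
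$$0\le\tilde\pi_j-\pi_j\le\eta d\mu_j<g.$$
The integer $q_j=\lfloor(1-\tilde\pi_j)_+/g\rfloor$ is $\mathcal F_j$-measurable and satisfies $gq_j\le b_j<g(q_j+2)$.

Let $Q_{u,m}$ be the largest $q_j$ among stored pairs $j\sim u$, or 0 if there is none. Then $gQ_{u,m}\le\beta_u$. Consequently, $b_j-\beta_u>2g$ implies $q_j>Q_{u,m}$.

*Bounding one term of (10).* Stored pairs contribute nothing to $\Gamma_m$, so only pairs with $p_j<1$ matter. For these, (9) gives $y_{ju}/p_j\le1/\lambda$ and $z_j/p_j\le\omega_j/\lambda$. Write $y_{ju}=(y_{ju}/p_j)p_j$ and use $p_j\le2p_j'+2\kappa_j$:
$$\Gamma_m\le\frac2\lambda\sum_u\sum_{j\sim u}p_j'\mathbf 1[q_j>Q_{u,m}]+\frac2\lambda\sum_j\omega_j\kappa_j.$$
Lemma 4 and (11) now yield

$$\mathbb E\Gamma_m\le\frac7\lambda\sum_u\mathbb E\sqrt{Q_{u,m}}+\frac{2(d+1)(2m+8)}\lambda W.\tag{12}$$

*Summing over precisions.* The integer $Q_{u,m}$ is at most $\beta_u/g_m$, so it vanishes when $g_m>\beta_u$. Hence
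$$\sum_mg_m\sqrt{Q_{u,m}}\le\sum_{m:\,g_m\le\beta_u}\sqrt{g_m\beta_u}\le\frac{\beta_u}{1-2^{-1/2}}\le\frac{24}7\beta_u.$$
Moreover, $\sum_u\beta_u\le\Phi\le W$ and $\sum_{m\ge2}g_m(2m+8)=7$. Substituting (12) into (10) bounds the expected loss by $(48+28(d+1))W/\lambda$. ∎

**Theorem 2.** *For every instance and every $\alpha\ge1$, Algorithm 1 runs in polynomial time and returns an $\alpha$-solution, with fractional routing, of expected value at least*
$$\Big(1-\frac{112(d+3)}\alpha\Big)V.$$

*Proof.* The algorithm solves two linear programs of polynomial size, and Steps 4 and 5 ensure feasibility. Lemma 5 applies with $W=V$.

At each BS, (4) gives $\sum_{j\in\mathcal J_n}\mu_jz_j\le2$. Since $r_j\le R_n$, the storage sampled at $n$ has mean at most $3\lambda R_n$ and variance at most $3\lambda R_n^2$. By Chebyshev's inequality, it exceeds $4\lambda R_n=\alpha R_n$ with probability at most $3/\lambda$.

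Emptying $n$ loses at most $W_n$ requests. The total expected loss is therefore at most $(28d+79)V/\lambda\le112(d+3)V/\alpha$. ∎

In terms of the objective of [1], the expected cloud load exceeds the optimum by $O(dU/\alpha)$. An additive term is necessary, since the optimal cloud load is zero in the Yes case of Theorem 1.

## V. Extension and Practical Cases

### A. Demand that is not known in advance

Placement usually changes more slowly than routing. We may then have to round a fractional placement $x$ without knowing which requests will arrive.

Assume that each service uses some load resource. Let $W_n$ be the maximum of $\sum_{j\in\mathcal J_n}z_j$ over all $z\ge0$ satisfying (4). Then $W=\sum_nW_n$ is the serving capacity of the network. We add to the relaxation the inequalities

$$A_{ji}z_j\le x_j\quad\text{for all }j,i,\tag{13}$$

which hold whenever the placement is binary.

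**Theorem 3.** *Let $x$ be a fractional placement satisfying (3). Store each pair independently with probability $\min\{1,\alpha x_j/2\}$, and empty each BS $n$ that exceeds $\alpha R_n$. Consider any set of users chosen independently of this sample, and any routing $y$ for them that satisfies (1), (2), (4) and (13). The best fractional routing for the sampled placement has expected value at least*
$$\sum_jz_j-\frac{112(d+3)}\alpha W.$$

*Proof.* If $x_j>0$, then by (13) pair $j$ alone could serve $z_j/x_j$ requests within the load capacities. Hence $z_j\le W_nx_j$, which also holds if $x_j=0$. It follows that $\mu_jz_j\le2x_j$, so (9) holds with $\lambda=\alpha/4$.

The sampled storage at $n$ has mean at most $2\lambda R_n$ and variance at most $2\lambda R_n^2$. So $n$ is emptied with probability at most $1/(2\lambda)$. Add the resulting loss of $W/(2\lambda)$ to that of Lemma 5. ∎

### B. Indivisible requests

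**Lemma 6.** *If requests are $\gamma$-small, an $\alpha$-solution can be made integral in polynomial time while keeping at least a $1-d\gamma$ fraction of its value.*

*Proof.* We may assume $d\gamma<1$. Keep the placement and find an optimal vertex of the routing polytope given by (1), (4) and $y\ge0$ on the stored pairs. Let its value be $\Phi$, and let $t$ load constraints be tight.

The number of positive variables is at most $t$ plus the number of tight user constraints. A fractionally routed user has either two or more positive variables, or one positive variable and a slack user constraint. So at most $t$ users are routed fractionally. Send them to the cloud. Finally, $t\le\sum_{j,i}A_{ji}z_j\le d\gamma\Phi$. ∎

**Corollary 1.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$, and consider instances with $\varepsilon/(2d)$-small requests.*

*(a) For $\alpha=224(d+3)/\varepsilon$, a randomized polynomial-time algorithm finds an integral $\alpha$-solution of expected value at least $(1-\varepsilon)\mathrm{OPT}$.*

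*(b) Unless NP = RP, no such algorithm exists for a fixed $\alpha$ with $1\le\alpha<c/(2\varepsilon+\delta)$, even if it may split requests and exceed the load capacities by a factor $1+\delta$, where $\delta\ge0$.*

*Proof.* Part (a) follows from Theorem 2 and Lemma 6.

For (b), run the algorithm on the instances of Theorem 1, with unused resources added if $d>2$. In the Yes case, Markov's inequality gives cloud load at most $2\varepsilon U$ with probability at least $1/2$. Dividing the routing by $1+\delta$ then gives an $\alpha$-solution with cloud load at most $(2\varepsilon+\delta)U<cU/\alpha$. Such a solution can be checked in polynomial time, and it does not exist in the No case. ∎

Part (b) also follows from the 2-to-1 version of Theorem 1. In its proof, replace $\varepsilon$ by $\varepsilon+\zeta$ and take $\zeta$ small enough.

## VI. Conclusion

For divisible or sufficiently small requests, extra storage alone brings efficient placement and routing arbitrarily close to optimal. With a fixed number $d\ge2$ of load resources, the required factor is $\Theta(1/\varepsilon)$, unless NP = RP. This includes the computation, uplink and downlink model of [1]. The rate is the same with two BSs per user as with arbitrary overlap, and it is exponentially larger than what plain caching needs.

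Three questions remain open. With one load resource, the relaxation has a $1/\alpha$ gap, but our hardness proof does not apply and another method might do better. The best dependence on $d$ is unknown. Finally, the hard instances use arbitrary coverage sets, so geometric coverage may allow a faster rate.
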